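\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Gv}{\widehat G''}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\vague}{\stackrel{\star}{\rightharpoonup}}
\DeclareMathOperator{\Sign}{Sign}

\title{No-gap second-order conditions for spatio-temporally sparse
optimal control with and without Tikhonov term}
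\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borchard and Wachsmuth obtained no-gap second-order conditions for semilinear
parabolic control problems with mixed-norm sparsity functionals. Their result
needs a Tikhonov term and, for the norm of $L^2(0,T;L^1(\Omega))$, a nonzero
control. We remove the second restriction, and we remove the first one under a
regularity assumption on the switching set. To this end, we compute the second
subderivatives of the sparsity functionals in a space of measures. They contain
surface terms which are invisible in $L^2$, and they characterize quadratic
growth in space dimensions one to three.
\end{abstract}

\noindent\textbf{MSC:} 49K20, 49K27, 49J52

\section{Introduction}

Let $\Omega\subset\R^d$ be open and bounded and let
$\Omega_T:=\Omega\times(0,T)$. This paper concerns the problem
\begin{equation}\label{eq:P}
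 \text{Minimize}\quad J(u):=F(u)+\mu j(u)\quad\text{over}\quad
 \Uad:=\{u\in L^2(\Omega_T)\mid \alpha\le u\le\beta\text{ a.e.}\}.
\end{equation}
Here $\alpha<\beta$ and $\mu>0$ are constants, and $j$ is one of the norms
\[
 j_1(u):=\norm{u}_{L^1(\Omega_T)},\qquad
 j_2(u):=\norm{u}_{L^2(0,T;L^1(\Omega))},\qquad
 j_3(u):=\norm{u}_{L^1(\Omega;L^2(0,T))}.
\]
The smooth part $F$ is the reduced objective of a semilinear parabolic control
problem. It includes the Tikhonov term $\frac\nu2\norm{u}_{L^2(\Omega_T)}^2$
with $\nu\ge0$. We look for no-gap conditions: a second-order expression should
be nonnegative at every local minimizer, and it should be positive exactly if
$J$ grows quadratically.

The second-order analysis of \eqref{eq:P} goes back to Casas, Herzog and
Wachsmuth \cite{CHW}. Borchard and Wachsmuth \cite{BW} computed the weak second
subderivative in $L^2(\Omega_T)$ of
\[
 G:=\mu j+\delta_{\Uad},
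\]
where $\delta_{\Uad}$ is the indicator function, and deduced no-gap conditions
for $\nu>0$, see \cite[Theorems~4.8 and~4.10]{BW}. Two questions are left open
there. The first is the necessary condition for $j_2$ at $\bar u=0$, whose
proof in \cite{CHW} is invalidated by \cite[Example~3.14]{BW}. The second,
raised at the end of \cite{BW}, is the case $\nu=0$ for $j_2$ and $j_3$.

Sufficient conditions for problems without Tikhonov term can be found in
\cite{Casas,CHW,CWW,CM,CJ}. They are posed on enlarged cones, so a gap to the
necessary conditions remains. For bang-bang controls with a regular switching
set, Christof and Wachsmuth \cite{CW18} closed this gap by admitting measures as
directions; see also \cite{W}. D.~and G.~Wachsmuth \cite{WW} extended this
approach to a class of convex integral functionals that contains $j_1$. These
no-gap results rely on the nonsmooth term being the integral of a function of
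the scalar $u(x,t)$, which is not the case for $j_2$ and $j_3$.

We answer the first question in full, and the second under regularity
assumptions of the type used in \cite{CW18,WW}.
\begin{enumerate}
\item For $j_2$, the second subderivative at $\bar u=0$ for a bounded
subgradient is the indicator function of the critical cone, and $G$ is strongly
twice epi-differentiable (Theorem~\ref{thm:origin}). Hence, for $\nu>0$, the
no-gap conditions hold without exception (Theorem~\ref{thm:pos}). Boundedness
cannot be weakened to $p$-integrability for all $p<\infty$.
\item We compute the second subderivative of $G$ in a space of measures. For
$j_2$, it is a surface integral plus a nonlocal term (Theorem~\ref{thm:j2}).
For $j_3$, it is the volume integral of \cite{BW} plus an integral over the
boundary of the spatial support of $\bar u$ (Theorem~\ref{thm:j3}).
\item For $\nu=0$ and $d\le3$, these formulas yield a necessary condition whose
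strict form is equivalent to quadratic growth (Theorem~\ref{thm:main}). For
$j_3$, the control grows quadratically in $L^1(\Omega;L^2(0,T))$. For $j_2$, the
growth holds in a weighted $L^2(0,T;L^1(\Omega))$, and sufficiency uses a sign
condition near $t=T$ which every quadratic tracking functional satisfies.
\end{enumerate}

For $\nu=0$, each of the two norms has its own difficulty. With $j_3$,
stationary controls are in general not bang-bang. We introduce
$\norm{u(x,\cdot)}_{L^2(0,T)}$ as an additional coordinate and obtain a
bang-bang problem in dimension $d+1$. Its switching function need not be
differentiable, and we have to show that no mass concentrates on an edge of the
switching surface. With $j_2$, the usual measure condition on the switching
function degenerates at $t=T$, where the adjoint state vanishes. We therefore
impose it only locally in $[0,T)$.

Section~\ref{sec:tools} recalls the results in $L^2$ and provides tools for
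subderivatives with respect to measures. The subderivatives are computed in
Section~\ref{sec:sub}, and the optimality conditions are proved in
Section~\ref{sec:app}.

\section{Second subderivatives}\label{sec:tools}

We write $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and the inner product of
$L^2(0,T)$. The norms of $L^1(\Omega)$ and $L^2(\Omega_T)$ are $\norm\cdot_1$
and $\norm\cdot_2$, and $|N|$ is the Lebesgue measure of a set $N$. We abbreviate
$u(t):=u(\cdot,t)$, $u(x):=u(x,\cdot)$, $u^\pm:=\max\{\pm u,0\}$ and
$\omega_u(t):=\norm{u(t)}_1$, so that $j_2(u)=\norm{\omega_u}$. For
$g\in L^2(0,T)$, let $\Pi_g$ be the orthogonal projection onto $g^\perp$.
If $e,\omega\ge0$, $\norm e=1$ and $\omega\ne0$, then
\begin{equation}\label{eq:hilbert}
 \norm\omega-(e,\omega)=\frac{\norm{\Pi_e\omega}^2}{\norm\omega+(e,\omega)}.
\end{equation}

In Sections~\ref{sec:tools} and~\ref{sec:sub}, we fix $\bar u\in\Uad$ and
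$w\in\partial G(\bar u)$. In the application, $w=-F'(\bar u)$. We set
\[
 D(u):=G(u)-G(\bar u)-\dual{w}{u-\bar u}\ge0,\qquad
 D_\tau(v):=\frac{2}{\tau^2}D(\bar u+\tau v).
\]

\subsection{Review of the results in $L^2$}

The following facts are taken from \cite[Section~3]{BW}. The inclusion
$w\in\partial G(\bar u)$ means that
\begin{equation}\label{eq:first}
 w-\mu\lambda\in N_{[\alpha,\beta]}(\bar u)\quad\text{a.e.\ in }\Omega_T
 \quad\text{for some }\lambda\in\partial j(\bar u),
\end{equation}
where $N_{[\alpha,\beta]}$ is the normal cone. With $\Sign:=\partial|\cdot|$,
we have $\lambda\in\Sign(\bar u)$ for $j_1$, and
$\lambda\in\Sign(\bar u)\,\omega_{\bar u}/j_2(\bar u)$ for $j_2$ and
$\bar u\ne0$. For $j_3$, we have $\norm{\lambda(x)}\le1$, and
$\lambda(x)=\bar u(x)/\norm{\bar u(x)}$ wherever $\bar u(x)\ne0$.

The tangent cone $\mathcal T$ of $\Uad$ at $\bar u$ consists of all
$v\in L^2(\Omega_T)$ with $v\ge0$ on $\{\bar u=\alpha\}$ and $v\le0$ on
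$\{\bar u=\beta\}$. The critical cone and the weak second subderivative are
\begin{align*}
 C_{\bar u}&:=\{v\in\mathcal T\mid \mu j'(\bar u;v)=\dual wv\},\\
 G''(v)&:=\inf\Big\{\liminf_{k\to\infty}D_{\tau_k}(v_k)\Bigm|
 \tau_k\searrow0,\ v_k\weakly v\text{ in }L^2(\Omega_T)\Big\}.
\end{align*}
One always has $G''=\infty$ outside $C_{\bar u}$. The functional $G$ is
\emph{strongly twice epi-differentiable} if, for all $v$ and all
$\tau_k\searrow0$, there are $v_k\to v$ in $L^2(\Omega_T)$ with
$D_{\tau_k}(v_k)\to G''(v)$.

\begin{theorem}[{\cite[Theorems~3.6, 3.13, 3.21]{BW}}]\label{thm:BW}
In each of the following cases, $G$ is strongly twice epi-differentiable and the
stated formula holds for $v\in C_{\bar u}$.
\begin{enumerate}
\item If $j=j_1$, then $G''(v)=0$.
\item If $j=j_2$ and $\bar u\ne0$, then
$G''(v)=\mu\norm{\Pi_{\omega_{\bar u}}m}^2/j_2(\bar u)$, where $m(t)$ is the
directional derivative of $\norm\cdot_1$ at $\bar u(t)$ in direction $v(t)$.
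\item If $j=j_3$ and $w\in L^\infty(\Omega_T)$, then
$G''(v)=\mu\int_{\{\bar u(x)\ne0\}}
\norm{\Pi_{\bar u(x)}v(x)}^2/\norm{\bar u(x)}\dd x$.
\end{enumerate}
\end{theorem}

\subsection{Measures as directions}

Let $\Lambda:=\bar\Omega\times[0,T)$. We consider real Radon measures on
$\Lambda$, which need only be locally finite, and identify functions with
densities. Vague convergence $h_k\vague h$ means
$\dual{h_k}\zeta\to\dual h\zeta$ for all $\zeta\in C_c(\Lambda)$.

\begin{definition}[Vague Second Subderivative]
For a Radon measure $h$ on $\Lambda$, let
\[
 \Gv(h):=\inf\Big\{\liminf_{k\to\infty}D_{\tau_k}(v_k)\Bigm|
 \tau_k\searrow0,\ v_k\in L^2(\Omega_T),\ v_k\vague h\Big\}.
\]
Given $\tau_k\searrow0$, a \emph{recovery sequence} for $h$ is a sequence
$v_k\vague h$ with $D_{\tau_k}(v_k)\to\Gv(h)$. We call $G$ \emph{vaguely twice
epi-differentiable} if recovery sequences exist for all $\tau_k\searrow0$ and
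all $h$ with $\Gv(h)<\infty$.
\end{definition}

The second part of the next lemma adapts the density argument of
\cite[Lemma~3.2]{CW20}.

\begin{lemma}\label{lem:density}
Assume that for every $T'<T$ there is $C(T')>0$ with
\begin{equation}\label{eq:apriori}
 \norm{u-\bar u}_{L^1(\Omega_{T'})}^2\le C(T')D(u)\qquad\forall u\in\Uad.
\end{equation}
\begin{enumerate}
\item If $D_{\tau_k}(v_k)$ is bounded, then $(v_k)$ has a vaguely convergent
subsequence. If $D(u_k)\to0$, then $\norm{u_k-\bar u}_2\to0$. Moreover,
$\Gv(h)>0$ for $h\ne0$.
\item Let $0\le Q\le\Gv$, $\tau_k\searrow0$, $h_l\vague h$ and
$\limsup_lQ(h_l)\le Q(h)<\infty$. Suppose that for every $l$ there are
$v^l_k\vague h_l$ with $\limsup_kD_{\tau_k}(v^l_k)\le Q(h_l)$. Then
$\Gv(h)=Q(h)$, and some diagonal sequence $(v_k^{l(k)})$ is a recovery sequence
for $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_M$ be the set of all $h$ with
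$|h|(\bar\Omega\times[0,T'))^2\le MC(T')$ for all $T'<T$. It is vaguely compact
and metrizable, and it contains every $v$ with $D_\tau(v)\le2M$ for some
$\tau$. This gives the first claim in (i). It also gives the last one, since
$\Gv(h)=0$ implies $h\in B_M$ for all $M>0$. The second claim follows from
\eqref{eq:apriori} and the control bounds.

For (ii), take $M=Q(h)+1$ and a metric on $B_M$. For large $l$, choose
increasing indices $k_l$ such that $\operatorname{dist}(v_k^l,h_l)\le1/l$ and
$D_{\tau_k}(v_k^l)\le Q(h_l)+1/l$ for $k\ge k_l$. Put $l(k):=l$ for
$k_l\le k<k_{l+1}$. Then $v_k^{l(k)}\vague h$ and
$\limsup_kD_{\tau_k}(v_k^{l(k)})\le Q(h)\le\Gv(h)$.
\end{proof}

\subsection{Layers around a switching set}

The tools in this subsection are versions of arguments from the bang-bang
literature \cite{CWW,CW18,WW}. Let $\psi$ and $f$ be measurable on a set $N$,
with $|f|\le b$. Splitting $N$ at the level $|\psi|=\varepsilon$ gives
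\begin{equation}\label{eq:cheb}
 \int_N|f|\le b\,\big|N\cap\{|\psi|\le\varepsilon\}\big|
 +\frac1\varepsilon\int_N|\psi f|.
\end{equation}
If $|N\cap\{|\psi|\le\varepsilon\}|\le K\varepsilon$ for all $\varepsilon>0$,
minimization over $\varepsilon$ yields
\begin{equation}\label{eq:cheb2}
 \Big(\int_N|f|\Big)^2\le4bK\int_N|\psi f|.
\end{equation}

For functions $\psi,\zeta$ and $\tau>0$, we define
\[
 \chi_\tau[\psi,\zeta]:=\chi_{\{\psi+\tau\zeta>0\}}-\chi_{\{\psi>0\}}.
\]
Where this function is nonzero, both $|\psi|$ and $|\psi+\tau\zeta|$ are at most
$\tau|\zeta|$. If $0\le p\le b$ and $f=(p-b\chi_{\{\psi>0\}})/\tau$, then,
pointwise,
\begin{equation}\label{eq:fenchel}
 \frac2\tau|\psi f|\ge
 2\zeta f-\frac{2b}{\tau^2}(\psi+\tau\zeta)\chi_\tau[\psi,\zeta].
\end{equation}
Indeed, $|\psi f|=-\psi f$, and $(\psi+\tau\zeta)f$ is maximal for
$p=b\chi_{\{\psi+\tau\zeta>0\}}$.

We call $\psi\in C(\bar\Omega)$ \emph{regular} if $Z:=\{\psi=0\}$ lies in
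$\Omega$, $\psi$ is $C^1$ near $Z$, and $\nabla\psi\ne0$ on $Z$. The set $Z$ may
be empty.

\begin{lemma}\label{lem:layer}
Let $\psi$ be regular, $\zeta,\phi\in C(\bar\Omega)$ and
$\chi_\tau:=\chi_\tau[\psi,\zeta]$. As $\tau\searrow0$, we have
$\norm{\chi_\tau}_1=O(\tau)$ and
\[
 \frac1\tau\int_\Omega\phi\chi_\tau\dd x\to
 \int_Z\frac{\phi\zeta}{|\nabla\psi|}\dd\HH^{d-1}.
\]
Moreover, both $2\tau^{-2}\int_\Omega\phi|\psi\chi_\tau|\dd x$ and
$2\tau^{-2}\int_\Omega\phi(\psi+\tau\zeta)\chi_\tau\dd x$ converge to
$\int_Z\phi\zeta^2/|\nabla\psi|\dd\HH^{d-1}$.
\end{lemma}

\begin{proof}
The function $\chi_\tau$ vanishes outside $\{|\psi|\le\tau\norm\zeta_\infty\}$,
and these sets shrink to $Z$. After a partition of unity, we can use $C^1$
coordinates $(y,r)$ with $r=\psi(x)$. Lebesgue measure becomes
$g(y,r)\dd y\dd r$, where $g$ is continuous and
$g(y,0)\dd y=|\nabla\psi|^{-1}\dd\HH^{d-1}$. After the substitution $r=\tau s$,
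the variable $s$ stays bounded and $\chi_\tau$ converges a.e.\ to
$\chi(y,s):=\chi_{\{s>-\zeta(y,0)\}}-\chi_{\{s>0\}}$. We have
$\int\chi\dd s=\zeta(y,0)$ and $-2\int s\chi\dd s=\zeta(y,0)^2$. Since
$|\psi\chi_\tau|=-\psi\chi_\tau$, all claims follow by dominated convergence.
\end{proof}

Finally, let $\gamma\ge0$ and $h$ be Radon measures. Scaling $\zeta$ and using
the Riesz theorem in $L^2(\gamma)$, we see that
\begin{equation}\label{eq:riesz}
 2\dual h\zeta-\int\zeta^2\dd\gamma\le M\quad\forall\zeta\in C_c
 \qquad\Longrightarrow\qquad
 h=\xi\gamma\ \text{ with }\int\xi^2\dd\gamma\le M.
\end{equation}

\section{Second subderivatives of the sparsity functionals}\label{sec:sub}

\subsection{Second subderivative of $j_2$ at the origin}

Truncating a critical direction can destroy criticality
\cite[Example~3.14]{BW}. For one particular direction, it is shown there that
the truncations form a recovery sequence nevertheless. This is a general fact.

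\begin{theorem}\label{thm:origin}
Let $j=j_2$, $\bar u=0$ and $w\in L^\infty(\Omega_T)$. Then $G''=\delta_{C_0}$
and $G$ is strongly twice epi-differentiable.
\end{theorem}

\begin{proof}
Since $G''\ge\delta_{C_0}$, it suffices to find, for $v\in C_0\setminus\{0\}$,
functions $v_\tau\to v$ with $D_\tau(v_\tau)\to0$. Put
$e:=\omega_v/\norm{\omega_v}$. The functional $\mu j_2-\dual w\cdot$ is
nonnegative on $\mathcal T$ and vanishes at $v$. For
$\phi\in L^\infty(\Omega_T)$ and small $|\varepsilon|$, we have
$(1+\varepsilon\phi)v\in\mathcal T$. Differentiation at $\varepsilon=0$ gives
\begin{equation}\label{eq:wv}
 wv=\mu e(t)|v|\qquad\text{a.e.\ in }\Omega_T.
\end{equation}
Consequently, $\mu e\le\norm w_\infty$, so $\omega_v$ is bounded.

Let $v_\tau$ be the pointwise projection of $v$ onto
$[\alpha/\tau,\beta/\tau]$ and let $\omega_\tau:=\omega_{v_\tau}$. Let $b_0$ be
the smallest nonzero number among $|\alpha|$ and $\beta$. As $v\in\mathcal T$,
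we have $v_\tau=v$ outside $N_\tau:=\{|v|>b_0/\tau\}$. Also $v_\tau\to v$ in
$L^2(\Omega_T)$, and
\[
 \norm{\omega_v-\omega_\tau}^2
 \le\norm{\omega_v}_\infty\int_{N_\tau}|v|
 \le\norm{\omega_v}_\infty\frac{\tau}{b_0}\int_{N_\tau}v^2=o(\tau).
\]
Since $v_\tau$ is a nonnegative pointwise multiple of $v$, \eqref{eq:wv} gives
$\dual w{v_\tau}=\mu(e,\omega_\tau)$. By \eqref{eq:hilbert} and
$\Pi_e\omega_v=0$,
\[
 D_\tau(v_\tau)=\frac{2\mu}\tau\big(\norm{\omega_\tau}-(e,\omega_\tau)\big)
 \le\frac{2\mu}{\tau}\,\frac{\norm{\omega_v-\omega_\tau}^2}{\norm{\omega_\tau}}
 \to0.\qedhere
\]
\end{proof}

\begin{example}
The theorem fails for some $w\in\bigcap_{p<\infty}L^p(\Omega_T)$. Let
$\Omega=(0,1)$, $T=\mu=\beta=-\alpha=1$ and $\ell(t):=1-\log t$. Choose
$c_1,c_2>0$ such that $m:=c_1\ell^3$ and $g:=c_2t\ell^8$ satisfy $\norm m=1$ and
$g\le1$. Put $W:=\{x<g(t)\}$ and $w:=m\chi_W$. Then $w\in\partial G(0)$. The
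function $v:=w/g$ belongs to $C_0$, because $\int_0^1m^2/g\dd t<\infty$ and
$j_2(v)=\dual wv=1$.

For $u\in\Uad$, we have $\omega:=\omega_{\chi_Wu}\le g$. If $\omega\ne0$ and
$R:=1/\norm\omega$, then
\[
 D(u)\ge\norm\omega-(m,\omega)=\tfrac12\norm\omega\,\norm{m-R\omega}^2
 \ge\tfrac12\norm\omega^2\,R\norm{(m-Rg)^+}^2.
\]
Near $t=0$, the quotient $g/m$ increases from $0$. For large $R$, let $t_R$ be
the small solution of $2Rg=m$. Then
$R\norm{(m-Rg)^+}^2\ge Rt_Rm(t_R)^2/4=c_1^3\ell(t_R)/(8c_2)\to\infty$. If
$v_k\weakly v$, then $j_2(\chi_Wv_k)$ is bounded and its limit inferior is at
least one. Taking $u=\tau_kv_k$, we conclude that $G''(v)=\infty$.
\end{example}

\subsection{Vague second subderivatives of $j_1$ and $j_2$}

For the rest of Section~\ref{sec:sub}, we assume
\begin{equation}\label{eq:standing}
 \alpha<0<\beta,\qquad w\in C(\bar\Omega\times[0,T]),\qquad
 w=0\text{ on }\partial\Omega\times[0,T].
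\end{equation}
We write $b_+:=\beta$, $b_-:=-\alpha$ and $b:=\max\{b_+,b_-\}$. The formula for
$j_1$ below is a time-dependent version of the one in \cite{WW}; we include it
because it needs no extra work. Define
\[
 \theta:=\mu\quad\text{for }j_1,\qquad
 \theta:=\mu e\ \text{ with }e:=\omega_{\bar u}/j_2(\bar u)\quad\text{for }j_2,
 \qquad \psi_\pm:=\pm w-\theta.
\]

\begin{assumption}\label{asm:j2}
If $j=j_2$, then $\bar u\ne0$. For a.a.\ $t$, the functions $\psi_\pm(t)$ are
regular and
\[
 \big|\{x\in\Omega\mid|\psi_\pm(x,t)|\le\varepsilon\}\big|\le K(t)\varepsilon
 \qquad\forall\varepsilon>0,
\]
where $K\ge1$ and $K\in L^1(0,T')$ for all $T'<T$.
\end{assumption}

Regularity forces $\theta>0$ a.e., and it already provides a finite $K(t)$. The
additional requirement is the local integrability of $K$. The switching sets
may be singular at a null set of times, so their topology is allowed to change.

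We introduce the measures
\[
 \gamma_t^\pm:=\frac{b_\pm}{|\nabla_xw(t)|}\HH^{d-1}|_{\{\psi_\pm(t)=0\}},
 \qquad \dd\gamma^\pm:=\dd\gamma_t^\pm\dd t,\qquad\gamma:=\gamma^++\gamma^-.
\]
By Lemma~\ref{lem:layer} with $\zeta=1$, the measures $\gamma_t^\pm$ depend
measurably on $t$ and have mass at most $bK(t)$. Hence $\gamma^\pm$ are Radon
measures on $\Lambda$. They are concentrated on the disjoint sets
$\{\pm w>0\}$. For $\xi\in L^2(\gamma)$, we set
\begin{equation}\label{eq:m}
 m_\xi(t):=\int\xi\dd\gamma_t^+-\int\xi\dd\gamma_t^-,\qquad\text{so that}\quad
 m_\xi(t)^2\le2bK(t)\int\xi^2\dd(\gamma_t^++\gamma_t^-).
\end{equation}

\begin{theorem}\label{thm:j2}
Let $j\in\{j_1,j_2\}$ and let Assumption~\ref{asm:j2} hold. Then
\begin{equation}\label{eq:growth2}
 \int_0^T\frac{\norm{u(t)-\bar u(t)}_1^2}{K(t)}\dd t\le8bD(u)
 \qquad\forall u\in\Uad.
\end{equation}
We have $\Gv(h)<\infty$ if and only if $h=\xi\gamma$ with $\xi\in L^2(\gamma)$
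and, for $j_2$, $m_\xi\in L^2(0,T)$. In this case,
\[
 \Gv(h)=\int\xi^2\dd\gamma+
 \begin{cases}
 0&\text{for }j_1,\\[1mm]
 \dfrac{\mu}{j_2(\bar u)}\norm{\Pi_em_\xi}^2&\text{for }j_2.
 \end{cases}
\]
The functional $G$ is vaguely twice epi-differentiable. If $\xi=0$ for $t>T'$,
the recovery sequences can be chosen to vanish for $t>T'$.
\end{theorem}

\begin{proof}
Let $Q$ denote the claimed expression, extended by $\infty$.

\emph{Step 1: splitting of $D$.}
The sets $\{\psi_\pm=0\}$ are null sets, so \eqref{eq:first} gives
$\bar u^\pm=b_\pm\chi_{\{\psi_\pm>0\}}$. For $u\in\Uad$, we have
$\theta(|u|-|\bar u|)-w(u-\bar u)=-\sum_\pm\psi_\pm(u^\pm-\bar u^\pm)$. Thus
\begin{equation}\label{eq:split}
 D(u)=\sum_\pm\int_{\Omega_T}|\psi_\pm|\,|u^\pm-\bar u^\pm|+D^0(u),
\end{equation}
where $D^0:=0$ for $j_1$ and
$D^0(u):=\mu(\norm{\omega_u}-(e,\omega_u))\ge0$ for $j_2$. Applying
\eqref{eq:cheb2} for fixed $t$, we obtain
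\begin{equation}\label{eq:growthpm}
 \sum_\pm\int_0^TK(t)^{-1}\norm{u^\pm(t)-\bar u^\pm(t)}_1^2\dd t\le4bD(u).
\end{equation}
This proves \eqref{eq:growth2}, and \eqref{eq:apriori} follows by the
Cauchy--Schwarz inequality.

\emph{Step 2: lower bound.}
Let $\tau_k\searrow0$, $v_k\vague h$, and suppose that $D_{\tau_k}(v_k)$ has a
finite limit. Put
\[
 u_k:=\bar u+\tau_kv_k,\qquad
 f_k^\pm:=\frac{u_k^\pm-\bar u^\pm}{\tau_k},\qquad
 m_k:=\frac{\omega_{u_k}-\omega_{\bar u}}{\tau_k}
 =\int_\Omega f_k^++f_k^-\dd x.
\]
By \eqref{eq:growthpm}, the $f_k^\pm$ are bounded in every $L^1(\Omega_{T'})$,
$T'<T$. Along a subsequence, $f_k^\pm\vague h^\pm$. We integrate
\eqref{eq:fenchel} with $\zeta\in C_c(\Lambda)$. The $x$-integral of its last
term is bounded by $2b\norm\zeta_\infty^2K(t)$ and vanishes near $t=T$.
Lemma~\ref{lem:layer} and dominated convergence give
\[
 \liminf_{k\to\infty}\frac2{\tau_k}\int_{\Omega_T}|\psi_\pm f_k^\pm|
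 \ge2\dual{h^\pm}\zeta-\int\zeta^2\dd\gamma^\pm.
\]
By \eqref{eq:riesz}, $h^\pm=\xi_\pm\gamma^\pm$, and the left-hand side is at
least $\int\xi_\pm^2\dd\gamma^\pm$. With $\xi:=\pm\xi_\pm$ on $\{\pm w>0\}$, we
get $h=h^+-h^-=\xi\gamma$. This proves $\Gv\ge Q$ for $j_1$.

For $j_2$, Lemma~\ref{lem:density} gives $\omega_{u_k}\to\omega_{\bar u}$ in
$L^2(0,T)$. By \eqref{eq:hilbert},
\begin{equation}\label{eq:D0}
 \frac2{\tau_k^2}D^0(u_k)
 =\Big(\frac\mu{j_2(\bar u)}+o(1)\Big)\norm{\Pi_em_k}^2.
\end{equation}
Hence $\Pi_em_k$ is bounded in $L^2(0,T)$. Since $m_k=\Pi_em_k+(e,m_k)e$ is
bounded in $L^1(0,T/2)$ and $e>0$ a.e., the numbers $(e,m_k)$ are bounded as
well. Testing $f_k^++f_k^-$ with functions of $t$ now shows $m_k\weakly m_\xi$
in $L^2(0,T)$. Weak lower semicontinuity in \eqref{eq:D0} yields $\Gv\ge Q$.

\emph{Step 3: recovery sequences.}
Let $\xi=\chi_E(t)\zeta$, where $\zeta\in C_c(\Lambda)$ and $K$ is bounded on
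the measurable set $E\subset(0,T)$. Given $\tau_k\searrow0$, define
\[
 u_k:=\beta\chi_{\{w+\tau_k\xi>\theta\}}+\alpha\chi_{\{w+\tau_k\xi<-\theta\}},
 \qquad v_k:=(u_k-\bar u)/\tau_k.
\]
Then $f_k^\pm=b_\pm\chi_{\tau_k}[\psi_\pm,\pm\xi]/\tau_k$. These functions
vanish for $t\notin E$. The quantities $\norm{f_k^\pm(t)}_1$ and
$\tau_k^{-1}\norm{\psi_\pm(t)f_k^\pm(t)}_1$ are bounded uniformly in $k$ and
$t$. Lemma~\ref{lem:layer} and dominated convergence give
\[
 f_k^\pm\vague\pm\xi\gamma^\pm,\qquad m_k\to m_\xi\text{ in }L^2(0,T),\qquad
 \frac2{\tau_k}\int_{\Omega_T}|\psi_\pm f_k^\pm|\to\int\xi^2\dd\gamma^\pm.
\]
Thus $v_k\vague\xi\gamma$, and $D_{\tau_k}(v_k)\to Q(\xi\gamma)$ by
\eqref{eq:split} and \eqref{eq:D0}.

Now let $\xi$ be arbitrary with $Q(\xi\gamma)<\infty$, and let $T'\le T$ be such
that $\xi=0$ for $t>T'$. With $E_l:=\{t\le T'\mid K(t)\le l\}$, we have
$\chi_{E_l}\xi\to\xi$ in $L^2(\gamma)$ and, for $j_2$,
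$\chi_{E_l}m_\xi\to m_\xi$ in $L^2(0,T)$. Choose $\zeta_l\in C_c(\Lambda)$ with
$\norm{\zeta_l-\xi}_{L^2(\gamma)}\le1/l$. By \eqref{eq:m}, the measures
$h_l:=\chi_{E_l}\zeta_l\gamma$ satisfy $h_l\vague\xi\gamma$ and
$Q(h_l)\to Q(\xi\gamma)$. Lemma~\ref{lem:density}(ii) completes the proof.
\end{proof}

\subsection{Vague second subderivative of $j_3$}

Let $j=j_3$. We define
\[
 n(x):=\norm{w(x)},\qquad\Omega_+:=\{n>\mu\},\qquad Z:=\{n=\mu\}.
\]
By \eqref{eq:standing}, $Z$ is a compact subset of $\Omega$.

\begin{assumption}\label{asm:j3}
The map $x\mapsto w(x)\in L^2(0,T)$ is $C^1$ near $Z$, and $\nabla n\ne0$ on
$Z$.
\end{assumption}

Nothing is assumed about the set on which the control bounds are active. We
will see that $\bar u$ jumps across $Z$ from $0$ to $s^*w/\mu$, where
\[
 s^*(x):=\sup\{s\ge0\mid\alpha\le s\,w(x,t)/\mu\le\beta\ \ \forall t\in[0,T]\}.
\]
The function $s^*$ is bounded below by a constant $s_0>0$, and it is finite and
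continuous on $\{n>0\}$. For $x\in\Omega_+$, let $\mathcal C(x)$ be the cone of
all $g\in L^2(0,T)$ with
\[
 g\ge0\text{ where }\bar u(x)=\alpha,\qquad
 g\le0\text{ where }\bar u(x)=\beta,\qquad
 g=0\text{ where }\norm{\bar u(x)}\,w(x)\ne\mu\bar u(x).
\]

\begin{theorem}\label{thm:j3}
Let Assumption~\ref{asm:j3} hold. There is $C>0$ with
\begin{equation}\label{eq:growth3}
 j_3(u-\bar u)^2\le CD(u)\qquad\forall u\in\Uad,
\end{equation}
and $G$ is vaguely twice epi-differentiable. Suppose that
\begin{equation}\label{eq:h3}
 h=v+\xi(x)\frac{w(x,t)}\mu\,\big(\HH^{d-1}|_Z\otimes\mathrm dt\big),
\end{equation}
where $\xi\in L^2(Z)$, $v\in L^1(\Omega;L^2(0,T))$, $v(x)\in\mathcal C(x)$
a.e.\ in $\Omega_+$, and $v(x)=0$ elsewhere. Then
\[
 \Gv(h)=\mu\int_{\Omega_+}
 \frac{\norm{\Pi_{\bar u(x)}v(x)}^2}{\norm{\bar u(x)}}\dd x
 +\int_Z\frac{|\nabla n|}{s^*}\,\xi^2\dd\HH^{d-1}.
\]
For all other $h$, we have $\Gv(h)=\infty$.
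\end{theorem}

Dividing $G$ and $w$ by $\mu$, we assume $\mu=1$ for the rest of this
subsection. Let $P$ be the pointwise projection onto $[\alpha,\beta]$ and let
$S:=2b\sqrt T$. On $\bar\Omega\times(0,S]$, we define the switching function
\[
 \psi(x,\sigma):=\frac12\Big(\frac{\norm{P(\sigma w(x))}^2}{\sigma^2}-1\Big)
 =\psi_0(x)-\rho(x,\sigma),
\]
where
\[
 \psi_0:=\frac{n^2-1}2,\qquad
 \rho(x,\sigma):=\frac12\sum_\pm\int_0^T
 \Big(w^\pm(x,t)^2-\frac{b_\pm^2}{\sigma^2}\Big)^+\dd t.
\]
The function $\psi_0$ is regular with zero set $Z$, and
$|\nabla\psi_0|=|\nabla n|$ on $Z$. The function $\rho$ is continuous. It
vanishes for $\sigma\le s^*(x)$ and increases strictly in $\sigma$ for
$\sigma\ge s^*(x)$. Since $\psi(x,S)<0$, the function $\psi(x,\cdot)$ has a
unique zero $\bar s(x)\in(s^*(x),S)$ for each $x\in\Omega_+$. We set
$\bar s:=0$ outside $\Omega_+$.

Condition \eqref{eq:first} has the following consequences for a.a.\ $x$. If
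$\bar u(x)=0$, then $n(x)\le1$. If $s:=\norm{\bar u(x)}>0$, then
$\bar u(x)=P(sw(x))$, hence $\psi(x,s)=0$ and $n(x)\ge1$. As $|Z|=0$, we can
use the representative
\[
 \bar u(x)=P(\bar s(x)w(x)),\qquad\norm{\bar u(x)}=\bar s(x)
 \qquad\forall x\in\Omega.
\]
If $\Omega_+\ni x_k\to x\in Z$ and $\bar s(x_k)\to\sigma$, then
$\sigma\ge s^*(x)$ and $\rho(x,\sigma)=0$, so $\sigma=s^*(x)$. By compactness,
\begin{equation}\label{eq:trace}
 \bar s-s^*\to0\quad\text{and}\quad\bar u-s^*w\to0
 \qquad\text{uniformly as }\psi_0(x)\searrow0.
\end{equation}

The next lemma combines two classical devices: the formula
$\norm u=\inf_{\sigma>0}(\sigma+\norm u^2/\sigma)/2$, and the passage from a
scalar function to its subgraph, familiar from calibration methods \cite{ABD}.
We write $D(u)=\int_\Omega E(x,u)\dd x$ for $u\in\Uad$, where
\[
 E(x,u):=\norm{u(x)}-\bar s(x)-(w(x),u(x)-\bar u(x)).
\]

\begin{lemma}\label{lem:lift}
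Let $u\in\Uad$ and $s(x):=\norm{u(x)}$. Let $I(x)$ be the interval between
$s(x)$ and $\bar s(x)$. Then, for a.a.\ $x$,
\begin{equation}\label{eq:lift}
 E(x,u)\ge\int_{I(x)}|\psi(x,\sigma)|\dd\sigma
 +\frac1{2S}\norm{u(x)-P(s(x)w(x))}^2,
\end{equation}
with equality if $u(x)=0$.
\end{lemma}

\begin{proof}
We suppress $x$. For $\sigma>0$, the functional
$\Phi_\sigma(g):=\frac\sigma2+\frac1{2\sigma}\norm g^2-(w,g)$ is
$\sigma^{-1}$-strongly convex. Its minimizer subject to $\alpha\le g\le\beta$ is
$P(\sigma w)$. Let $\phi(\sigma)$ be the minimal value and let $\phi(0):=0$.
Pointwise in $t$, the function $P(\sigma w)^2/(2\sigma)-wP(\sigma w)$ is $C^1$
in $\sigma$ with derivative $-P(\sigma w)^2/(2\sigma^2)$. Therefore
$\phi(s)=-\int_0^s\psi\dd\sigma$. For $s>0$,
\[
 \norm u-(w,u)=\Phi_s(u)\ge\phi(s)+\frac1{2s}\norm{u-P(sw)}^2.
\]
For $s=0$, we have $\norm u-(w,u)=\phi(0)$. Likewise,
$\bar s-(w,\bar u)=\phi(\bar s)$. We subtract these relations and use that
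$\psi\ge0$ below $\bar s$ and $\psi\le0$ above $\bar s$.
\end{proof}

The zero set of $\psi$ consists of the graph of $\bar s$ over $\Omega_+$ and the
vertical part $\{x\in Z,\ \sigma\le s^*(x)\}$. Part (iii) of the next lemma
controls the edge along which they meet. For $0<\delta\le3/8$, let
\[
 U_\delta:=\{|\psi_0|\le\delta\},\qquad V_\delta:=\{\psi_0>\delta\},\qquad
 N_\delta:=\{(x,\sigma)\mid x\in U_\delta,\ s^*(x)\le\sigma\le S\}.
\]
On $U_\delta$ we have $n\ge1/2$, and hence $s^*\le S$.

\begin{lemma}\label{lem:structure}
There are $c,C>0$ and $\delta_0\in(0,3/8]$ with the following properties.
\begin{enumerate}
\item $|\psi(x,\sigma)|\ge c\,\psi_0(x)|\sigma-\bar s(x)|$ for
$x\in\Omega_+$ and $\sigma\in(0,S]$.
\item $|\{|\psi|\le\varepsilon\}|\le C\varepsilon$ for all $\varepsilon>0$.
\item $|N_\delta\cap\{|\psi|\le\varepsilon\}|\le K_\delta\varepsilon$ for
$0<\varepsilon\le\delta\le\delta_0$, where $K_\delta\to0$ as
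$\delta\searrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): As a function of $y=\sigma^{-2}$, $\rho$ is convex. It equals $\psi_0$ at
$\bar y=\bar s^{-2}$ and $0$ at $s_0^{-2}>\bar y$. Hence its difference
quotients between $\bar y$ and any $y\le s_0^{-2}$ are at most $-\psi_0s_0^2$.
For $\sigma\ge s_0$, this gives
\[
 |\psi|\ge\psi_0s_0^2|\sigma^{-2}-\bar s^{-2}|
 \ge2s_0^2S^{-3}\psi_0|\sigma-\bar s|.
\]
For $\sigma<s_0$, we have $\psi=\psi_0\ge\psi_0|\sigma-\bar s|/S$.

(ii): We first find directions in which $\psi$ is strongly monotone. Let
$0<\sigma'<\sigma\le S$ and $x,x'\in\Omega$. Using $p^+-q^+\le(p-q)^+$, and then
$(p-q)^+\le p^2/(4q)$ for $q>0$, we obtain
\begin{align*}
 \rho(x',\sigma')-\rho(x,\sigma)
 &\le\sum_\pm\int_0^T\Big(\norm w_\infty|w(x',t)-w(x,t)|
 -\frac{b_\pm^2}{S^3}(\sigma-\sigma')\Big)^+\dd t\\
 &\le C\,\frac{\norm{w(x')-w(x)}^2}{\sigma-\sigma'}.
\end{align*}
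Every point of $Z$ is the center of a closed ball $B\subset\Omega$ on which
$x\mapsto w(x)$ is Lipschitz and $\partial_\eta\psi_0\ge2c_B>0$ for some unit
vector $\eta$. For sufficiently large $M>0$, it follows that
\[
 \psi(x+r\eta,\sigma-Mr)-\psi(x,\sigma)\ge2c_Br-\frac{C_B}{M}r\ge c_Br
\]
whenever $r>0$ and both points lie in $B\times(0,S]$. Thus each line with
direction $(\eta,-M)$ meets $\{|\psi|\le\varepsilon\}\cap(B\times(0,S])$ in a
set of length at most $C\varepsilon$. Let $\pi_B$ be the orthogonal projection
of $\R^{d+1}$ along $(\eta,-M)$. By Fubini's theorem,
\begin{equation}\label{eq:proj}
 |N|\le C\varepsilon\,\HH^d(\pi_BN)\qquad
 \text{for all Borel sets }N\subset\{|\psi|\le\varepsilon\}\cap(B\times(0,S]).
\end{equation}
For small $\delta_0$, finitely many of these balls cover $U_{\delta_0}$. This
proves the bound in (ii) over $U_{\delta_0}$. Over $V_{\delta_0}$ it follows
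from (i), and over the rest of $\Omega$ we have $\psi<-\delta_0$.

(iii): As $\delta\searrow0$, the compact sets
$M_\delta:=N_\delta\cap\{|\psi|\le\delta\}$ decrease to the graph of $s^*$ over
$Z$. By Fubini's theorem, this graph is an $\HH^d$-null subset of the $C^1$
hypersurface $Z\times\R$. So its image under the Lipschitz map $\pi_B$ is
$\HH^d$-null. Continuous maps commute with decreasing intersections of compact
sets. Therefore $\HH^d(\pi_B(M_\delta\cap(B\times\R)))\to0$, and (iii) follows
by summing \eqref{eq:proj} over the finitely many balls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:j3}]
Let $Q$ denote the claimed expression. It is well defined, since $v$ and $\xi$
are determined by the Lebesgue decomposition of $h$. In applications of
Lemma~\ref{lem:layer}, we extend $s^*|_{U_{\delta_0}}$ continuously to
$\bar\Omega$.

\emph{Step 1: growth.}
For $u\in\Uad$, let $R(u):=\{(x,\sigma)\mid\sigma\in I(x),\ \sigma>0\}$. Then
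$|R(u)|=\norm{s-\bar s}_1$, and $\int_{R(u)}|\psi|\le D(u)$ by
\eqref{eq:lift}. Lemma~\ref{lem:structure}(ii) and \eqref{eq:cheb2} give
$\norm{s-\bar s}_1^2\le CD(u)$. Moreover,
\[
 \norm{u(x)-\bar u(x)}\le\norm{u(x)-P(s(x)w(x))}+n(x)|s(x)-\bar s(x)|.
\]
With \eqref{eq:lift}, this proves \eqref{eq:growth3} and thus
\eqref{eq:apriori}. Using Lemma~\ref{lem:structure}(i) instead, we find
$c_\delta>0$ with
\begin{equation}\label{eq:bulk}
 E(x,u)\ge c_\delta\norm{u(x)-\bar u(x)}^2\qquad\text{for a.a.\ }x\in V_\delta.
\end{equation}

\emph{Step 2: lower bound.}
Let $\tau_k\searrow0$, $v_k\vague h$ and $D_{\tau_k}(v_k)\to\ell<\infty$. Put
$u_k:=\bar u+\tau_kv_k$, $s_k(x):=\norm{u_k(x)}$ and
\[
 f_k:=\chi_{U_{\delta_0}}\frac{\min\{s_k,s^*\}-\min\{\bar s,s^*\}}{\tau_k}.
\]
Note that $\min\{\bar s,s^*\}=s^*\chi_{\{\psi_0>0\}}$ on $U_{\delta_0}$. By
Step~1, we can pass to a subsequence such that $f_k$ converges
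weakly-$\star$ to a measure $g$ on $\bar\Omega$, and $v_k\weakly v$ in
$L^2(V_\delta\times(0,T))$ for every $\delta>0$. We extend $v$ by zero outside
$\Omega_+$. By \eqref{eq:growth3}, $j_3(v)<\infty$.

Fix $\delta\le\delta_0$. Since $\psi=\psi_0$ for $\sigma\le s^*$,
\eqref{eq:lift} implies
\begin{equation}\label{eq:fk}
 \tau_k|\psi_0f_k|\le E(\cdot,u_k).
\end{equation}
We integrate \eqref{eq:fenchel}, with $\psi_0$ and $s^*$ in place of $\psi$ and
$b$, over $U_\delta$. Lemma~\ref{lem:layer} gives, for all
$\zeta\in C(\bar\Omega)$,
\[
 \liminf_{k\to\infty}\frac2{\tau_k^2}\int_{U_\delta}E(x,u_k)\dd x
 \ge2\dual g\zeta-\int_Z\frac{s^*\zeta^2}{|\nabla n|}\dd\HH^{d-1}.
\]
By \eqref{eq:riesz}, $g=\xi\HH^{d-1}|_Z$, and the left-hand side is at least
$\int_Z|\nabla n|\xi^2/s^*\dd\HH^{d-1}$.

Next we apply Theorem~\ref{thm:BW}(iii) with $V_\delta$ in place of $\Omega$.
There, $j_3'(\bar u;\cdot)=\dual{\bar u/\bar s}{\cdot}$, so by
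\eqref{eq:first} the critical cone consists of the $L^2$ functions with values
in $\mathcal C(x)$. Hence $v(x)\in\mathcal C(x)$ a.e.\ in $V_\delta$, and
\[
 \ell\ge\int_{V_\delta}\frac{\norm{\Pi_{\bar u(x)}v(x)}^2}{\bar s(x)}\dd x
 +\int_Z\frac{|\nabla n|}{s^*}\xi^2\dd\HH^{d-1}.
\]
Letting $\delta\searrow0$ gives $\ell\ge Q(h)$, provided that \eqref{eq:h3}
holds.

\emph{Step 3: proof of \eqref{eq:h3}.}
Let $r_k:=v_k-\chi_{V_\delta}v_k-f_kw$. The functions $f_kw$ converge vaguely
to the surface part of \eqref{eq:h3}. Also $\chi_{V_\delta}v\to v$ in
$L^1(\Omega_T)$ as $\delta\searrow0$. Thus it suffices to show
\begin{equation}\label{eq:rest}
 \lim_{\delta\searrow0}\limsup_{k\to\infty}j_3(r_k)=0.
\end{equation}
By \eqref{eq:fk}, $\int_{\Omega\setminus U_\delta}|f_k|=O(\tau_k/\delta)$. On
$\{\psi_0<-\delta\}$, \eqref{eq:lift} gives
$\delta\tau_k\norm{v_k(x)}\le E(x,u_k)$. Hence
$\int_{\Omega\setminus U_\delta}\norm{r_k(x)}\dd x\to0$.

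For $x\in U_\delta$, the map
$\Theta(\sigma):=P(\sigma w(x))-\min\{\sigma,s^*(x)\}w(x)$ vanishes on
$[0,s^*(x)]$ and is Lipschitz with constant $n(x)$ on $[s^*(x),S]$. Furthermore,
\[
 \tau_kr_k=u_k-P(s_kw)+\Theta(s_k)-\Theta(\bar s).
\]
With \eqref{eq:lift} and $D(u_k)\le C\tau_k^2$, we obtain
\[
 \int_{U_\delta}\norm{r_k(x)}\dd x
 \le C|U_\delta|^{1/2}+\frac{\norm n_\infty}{\tau_k}|R(u_k)\cap N_\delta|.
\]
Let $M>0$. For large $k$, \eqref{eq:cheb} with $\varepsilon=M\tau_k$ and
Lemma~\ref{lem:structure}(iii) give
\[
 \tau_k^{-1}|R(u_k)\cap N_\delta|\le K_\delta M+C/M.
\]
The constants $C$ do not depend on $k$, $\delta$ or $M$. We let $k\to\infty$,
then $\delta\searrow0$, then $M\to\infty$. This proves \eqref{eq:rest}, and
hence $\Gv\ge Q$.

\emph{Step 4: recovery sequences.}
Let $Q(h)<\infty$ and $\tau_k\searrow0$. We can approximate $v$ by its
restrictions to $\{x\in V_{1/l}\mid\norm{v(x)}\le l\}$, and $\xi$ in $L^2(Z)$ by
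continuous functions. By Lemma~\ref{lem:density}(ii), we may therefore assume
that $\xi$ is continuous and that $v\in L^2(\Omega_T)$ vanishes outside
$V_\delta$ for some $\delta\le\delta_0$.

On $V_\delta$, we use the strongly convergent sequence provided by
Theorem~\ref{thm:BW}(iii). It recovers $v$ and the volume integral. Next,
choose $\zeta\in C(\bar\Omega)$ with $\zeta=\xi|\nabla n|/s^*$ on $Z$. For large
$k$, the function $\chi_k:=\chi_{\tau_k}[\psi_0,\zeta]$ is supported in
$U_\delta$. On $\Omega\setminus V_\delta$, we define the feasible control
\[
 u_k(x):=\begin{cases}
 s^*(x)w(x)&\text{if }\chi_k(x)=1,\\
 0&\text{if }\chi_k(x)=-1,\\
 \bar u(x)&\text{if }\chi_k(x)=0.
 \end{cases}
\]
By \eqref{eq:trace}, $u_k-\bar u=\chi_k(s^*w+o(1))$ uniformly on this set. By
Lemma~\ref{lem:layer}, this part of $(u_k-\bar u)/\tau_k$ converges vaguely to
the surface part of $h$. Where $\chi_k=1$, we have $n\le1$ and
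$E(x,u_k)=s^*n(1-n)\le s^*|\psi_0|$. Where $\chi_k=-1$, Lemma~\ref{lem:lift}
gives $E(x,u_k)=\int_0^{\bar s}\psi\dd\sigma\le\bar s\psi_0$. Using
\eqref{eq:trace} and Lemma~\ref{lem:layer} once more, we conclude that
\[
 \frac2{\tau_k^2}\int_{\Omega\setminus V_\delta}E(x,u_k)\dd x
 \le\frac2{\tau_k^2}\int_\Omega(s^*+o(1))|\psi_0\chi_k|\dd x
 \to\int_Z\frac{|\nabla n|}{s^*}\xi^2\dd\HH^{d-1}.\qedhere
\]
\end{proof}

\section{Application to the parabolic control problem}\label{sec:app}

We now consider \eqref{eq:P} with
\[
 F(u)=\int_{\Omega_T}L(x,t,y_u)\dd(x,t)+\frac\nu2\norm u_2^2,
\]
where the state $y_u$ solves
\[
 \partial_ty+Ay+a(\cdot,y)=u\text{ in }\Omega_T,\qquad
 y=0\text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0.
\]

\begin{assumption}\label{asm:pde}
The data satisfy \cite[Assumptions~1--3]{CHW}, as in \cite[Section~4]{BW}. We
require in particular that $d\le3$, that $\Omega$ is a Lipschitz domain, and
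that $A$ is a uniformly elliptic operator in divergence form with bounded
measurable coefficients. The functions $a$ and $L$ are $C^2$ in $y$. Along
bounded states, $a_y$, $a_{yy}$ and $L_{yy}$ are bounded, and $L_y$ belongs to
$L^{\hat p}(0,T;L^{\hat q}(\Omega))$ with $1/\hat p+d/(2\hat q)<1$.
\end{assumption}

This assumption is in force throughout the section. Local minimality and the
phrase ``near $\bar u$'' refer to $\Uad$ with the norm $\norm\cdot_2$.

Fix $\bar u\in\Uad$ with state $\bar y$. Let $z_v$ solve
$\partial_tz+Az+a_y(\cdot,\bar y)z=v$ with zero initial and boundary values. Let
$\phi_f$ solve the adjoint equation with right-hand side $f$ and zero final and
boundary values, so that $\dual{z_v}f=\dual v{\phi_f}$. We set
\[
 \bar\varphi:=\phi_{L_y(\cdot,\bar y)},\qquad
 \kappa:=L_{yy}(\cdot,\bar y)-\bar\varphi\,a_{yy}(\cdot,\bar y)
 \in L^\infty(\Omega_T).
\]
By \cite[Theorem~2.3]{CHW},
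\[
 w:=-F'(\bar u)=-\bar\varphi-\nu\bar u\in L^\infty(\Omega_T),\qquad
 F''(\bar u)v^2=\int_{\Omega_T}\kappa z_v^2+\nu\norm v_2^2.
\]
We call $\bar u$ \emph{stationary} if $w\in\partial G(\bar u)$. Local minimizers
are stationary. By \cite[Lemma~5.2]{CHW}, for every $\varepsilon>0$ we have
$|F''(u)v^2-F''(\bar u)v^2|\le\varepsilon\norm{z_v}_2^2$ for all $v$ and all $u$
near $\bar u$. Taylor's formula thus gives, as $u\to\bar u$ in $\Uad$,
\begin{equation}\label{eq:taylor}
 J(u)-J(\bar u)=D(u)+\tfrac12F''(\bar u)(u-\bar u)^2
 +o\big(\norm{z_{u-\bar u}}_2^2\big).
\end{equation}

We first complete the theory in $L^2$. The new case is $j=j_2$, $\bar u=0$, in
which $G''$ vanishes on the critical cone.

\begin{theorem}[No-Gap Conditions with Tikhonov Term]\label{thm:pos}
Let $j\in\{j_1,j_2,j_3\}$ and let $\bar u$ be stationary. If $\nu\ge0$ and
$\bar u$ is a local minimizer, then $F''(\bar u)v^2+G''(v)\ge0$ for all
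$v\in C_{\bar u}$. If $\nu>0$, then
\[
 F''(\bar u)v^2+G''(v)>0\qquad\forall v\in C_{\bar u}\setminus\{0\}
\]
holds if and only if $J(u)\ge J(\bar u)+\frac c2\norm{u-\bar u}_2^2$ near
$\bar u$ for some $c>0$.
\end{theorem}

\begin{proof}
Suppose that the growth condition holds with $c\ge0$, and let
$v\in C_{\bar u}$ with $G''(v)<\infty$. Theorems~\ref{thm:BW}
and~\ref{thm:origin} provide $v_k\to v$ with $D_{\tau_k}(v_k)\to G''(v)$.
Inserting $\bar u+\tau_kv_k$ into \eqref{eq:taylor} gives
$F''(\bar u)v^2+G''(v)\ge c\norm v_2^2$. The converse implication for $\nu>0$
is \cite[Theorem~4.10]{BW}.
\end{proof}

From now on, $\nu=0$ and $\alpha<0<\beta$. We use two classical facts. First,
$f\mapsto\phi_f$ is bounded from $L^{\hat p}(0,T;L^{\hat q}(\Omega))$ into a
H\"older space on $\bar\Omega\times[0,T]$, see
\cite[Chapter~III, Sections~7 and~10]{LSU}. In particular, \eqref{eq:standing}
holds and $w(\cdot,T)=0$. Second, the Green function of the linearized equation
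has a Gaussian upper bound \cite{Aronson}. This implies
\begin{equation}\label{eq:gauss}
 \norm{z_v(t)}_{L^q(\Omega)}\le
 C\int_0^t(t-s)^{-\frac d2(1-\frac1q)}\norm{v(s)}_1\dd s,\qquad1\le q<\infty.
\end{equation}

\begin{lemma}\label{lem:state}
Let $p\in[1,2]$ with $1/p<3/2-d/4$. Then
$\norm{z_v}_2\le C\norm v_{L^p(0,T;L^1(\Omega))}$. Suppose that
$(v_k)\subset L^2(\Omega_T)$ is bounded in $L^p(0,T';L^1(\Omega))$ for all
$T'<T$ and that $v_k\vague h$. Then $z_{v_k}\to z_h$ in $L^2(\Omega_{T'})$ for
all $T'<T$, where $z_h$ depends only on $h$. If $(v_k)$ is bounded in
$L^p(0,T;L^1(\Omega))$, the convergence holds in $L^2(\Omega_T)$.
\end{lemma}

\begin{proof}
Choose $q>2$ with $\frac d2(1-\frac1q)<1+\frac1q-\frac1p$. Young's convolution
inequality and \eqref{eq:gauss} give
$\norm{z_v}_{L^q(\Omega_{T'})}\le C\norm v_{L^p(0,T';L^1(\Omega))}$ for all
$T'\le T$.

Fix $T'<T$ and consider all $f$ with $|f|\le1$ and $f=0$ for $t>T'$. The
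corresponding $\phi_f$ vanish for $t\ge T'$ and form a precompact subset of
$C(\bar\Omega\times[0,T])$. Hence
$\dual{z_{v_k}}f=\dual{v_k}{\phi_f}\to\dual h{\phi_f}$ uniformly in $f$. So
$z_{v_k}$ converges in $L^1(\Omega_{T'})$, and the limit is determined by
$\dual{z_h}f=\dual h{\phi_f}$. The bounds in $L^q$ upgrade this to the claimed
convergences in $L^2$.
\end{proof}

\begin{assumption}\label{asm:main}
The control $\bar u$ is stationary. If $j=j_3$, Assumption~\ref{asm:j3} holds.
If $j\in\{j_1,j_2\}$, Assumption~\ref{asm:j2} holds with $K\in L^r(0,T')$ for
all $T'<T$, where $r\ge1$ and $r>2/(4-d)$.
\end{assumption}

For $j_1$, we have $|w|\le\mu/2$ near $t=T$, so we can and do take $K$ bounded
there. For $j_2$, this is impossible. Indeed, $\theta(t)>0$ implies
$\bar u(t)\ne0$, hence $\theta(t)<\norm{w(t)}_\infty$ and
$K(t)\ge|\Omega|/(2\norm{w(t)}_\infty)\to\infty$ as $t\to T$.

We measure controls by
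\[
 [v]:=\Big(\int_0^T\frac{\norm{v(t)}_1^2}{K(t)}\dd t\Big)^{1/2}
 \quad\text{for }j_1\text{ and }j_2,\qquad [v]:=j_3(v)\quad\text{for }j_3.
\]
In the first case let $1/p=1/2+1/(2r)$, and in the second let $p=2$. This
exponent is admissible in Lemma~\ref{lem:state}. Theorems~\ref{thm:j2}
and~\ref{thm:j3}, together with the inequalities of H\"older and Minkowski, give
\begin{equation}\label{eq:chain}
 [u-\bar u]^2\le CD(u),\qquad
 \norm v_{L^p(0,T';L^1(\Omega))}\le C(T')[v]\quad\forall T'<T.
\end{equation}
For $j_1$ and $j_3$, the choice $T'=T$ is allowed.

Applying Lemma~\ref{lem:state} to a recovery sequence defines $z_h$ whenever
$\Gv(h)<\infty$. We set
\[
 \KK:=\{h\mid\Gv(h)<\infty,\ z_h\in L^2(\Omega_T)\},\qquad
 F''(\bar u)h^2:=\int_{\Omega_T}\kappa z_h^2\quad\text{for }h\in\KK.
\]
For $j_1$ and $j_3$, the condition on $z_h$ holds automatically.

\begin{lemma}\label{lem:nec}
Let Assumption~\ref{asm:main} hold and suppose that $J(u)\ge J(\bar u)+cD(u)$
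near $\bar u$ for some $c\ge0$. Then $F''(\bar u)h^2+\Gv(h)\ge c\,\Gv(h)$ for
all $h\in\KK$.
\end{lemma}

\begin{proof}
Suppose first that $h$ has a recovery sequence which is bounded in
$L^p(0,T;L^1(\Omega))$. Then $z_{v_k}\to z_h$ in $L^2(\Omega_T)$, and
$\bar u+\tau_kv_k\to\bar u$ by Lemma~\ref{lem:density}(i). The claim follows
from \eqref{eq:taylor}. By \eqref{eq:chain} and Theorem~\ref{thm:j2}, this
covers $j_1$, $j_3$, and those directions for $j_2$ which vanish near $t=T$.

Now let $j=j_2$ and $h=\xi\gamma\in\KK$. Let $\eta=\eta_\delta(t)$ be continuous,
equal to $1$ on $[0,T-2\delta]$, equal to $0$ on $[T-\delta,T]$, and affine in
between. Since $m_{\eta\xi}=\eta m_\xi$, we have $\Gv(\eta h)\to\Gv(h)$ as
$\delta\searrow0$. For $v\in L^2(\Omega_T)$, the product rule gives
$z_{\eta v}=\eta z_v-z_{\eta'z_v}$. By Lemma~\ref{lem:state}, this identity
passes to the limit along a recovery sequence, so
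\[
 z_{\eta h}=\eta z_h-z_{\eta'z_h}.
\]
The energy estimate
$\norm{z_g(t)}_{L^2(\Omega)}\le C\int_0^t\norm{g(s)}_{L^2(\Omega)}\dd s$ shows
that $\norm{z_g}_2\le C\delta\norm g_2$ if $g=0$ for $t<T-2\delta$. Therefore
\[
 \norm{z_{\eta'z_h}}_2\le C\norm{z_h}_{L^2(\Omega\times(T-2\delta,T))}\to0.
\]
Hence $z_{\eta h}\to z_h$ in $L^2(\Omega_T)$, and the inequality for $\eta h$
carries over to $h$.
\end{proof}

For $j_2$, the lack of compactness at $t=T$ is compensated by the condition
\begin{equation}\label{eq:terminal}
 \kappa\ge\kappa_0\quad\text{a.e.\ in }\Omega\times(T_0,T)
 \qquad\text{for some }\kappa_0>0\text{ and }T_0<T.
\end{equation}
Since $\bar\varphi(t)\to0$ uniformly as $t\to T$, it holds whenever $L_{yy}$ is
uniformly positive. This includes $L=\frac12(y-y_d)^2$, with any admissible
nonlinearity $a$.

\begin{theorem}[No-Gap Conditions without Tikhonov Term]\label{thm:main}
Let $\nu=0$, $\alpha<0<\beta$, $j\in\{j_1,j_2,j_3\}$, and let
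Assumption~\ref{asm:main} hold. If $\bar u$ is a local minimizer, then
\[
 F''(\bar u)h^2+\Gv(h)\ge0\qquad\forall h\in\KK,
\]
with $\Gv$ given by Theorems~\ref{thm:j2} and~\ref{thm:j3}. Moreover, the
following statements are equivalent, provided that \eqref{eq:terminal} holds in
the case $j=j_2$.
\begin{enumerate}
\item $F''(\bar u)h^2+\Gv(h)>0$ for all $h\in\KK\setminus\{0\}$.
\item There is $c>0$ with
$J(u)\ge J(\bar u)+c\big([u-\bar u]^2+\norm{z_{u-\bar u}}_2^2\big)$ near
$\bar u$.
\item There is $c>0$ with $J(u)\ge J(\bar u)+c\norm{z_{u-\bar u}}_2^2$ near
$\bar u$.
\end{enumerate}
For $j_1$ and $j_3$, they are also equivalent to
$J(u)\ge J(\bar u)+c[u-\bar u]^2$ near $\bar u$ for some $c>0$.
\end{theorem}

\begin{proof}
The necessary condition is Lemma~\ref{lem:nec} with $c=0$, and (ii) clearly
implies (iii). For $j_1$ and $j_3$, we have $\norm{z_v}_2\le C[v]$, so the last
growth condition is equivalent to (ii).

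``(iii)$\Rightarrow$(i)'':
By \eqref{eq:taylor} and (iii), we have near $\bar u$
\[
 D(u)\le J(u)-J(\bar u)+C\norm{z_{u-\bar u}}_2^2
 \le(1+C/c)\big(J(u)-J(\bar u)\big).
\]
Thus Lemma~\ref{lem:nec} applies with a positive constant. By
Lemma~\ref{lem:density}(i), $\Gv(h)>0$ for $h\ne0$.

``(i)$\Rightarrow$(ii)'':
Suppose that (ii) fails. By \eqref{eq:chain}, there are $u_k\to\bar u$ in
$\Uad\setminus\{\bar u\}$ with
\[
 J(u_k)-J(\bar u)<\frac{\tau_k^2}k,\qquad
 \tau_k^2:=D(u_k)+\norm{z_{u_k-\bar u}}_2^2.
\]
Here $\tau_k>0$, and $\tau_k\to0$ because $D$ is continuous on $\Uad$. The
functions $v_k:=(u_k-\bar u)/\tau_k$ satisfy
\begin{equation}\label{eq:normal}
 \tfrac12D_{\tau_k}(v_k)+\norm{z_{v_k}}_2^2=1.
\end{equation}
By Lemma~\ref{lem:density}, we may assume $v_k\vague h$ and
$D_{\tau_k}(v_k)\to\ell\ge\Gv(h)$. By \eqref{eq:chain} and
Lemma~\ref{lem:state}, $z_{v_k}\to z_h$ in every $L^2(\Omega_{T'})$, $T'<T$.
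With \eqref{eq:normal}, we get $h\in\KK$ and $z_{v_k}\weakly z_h$ in
$L^2(\Omega_T)$. Along a further subsequence,
$\norm{z_{v_k}-z_h}_2^2\to\vartheta$.

For $j_1$ and $j_3$, we have $\vartheta=0$, and we put $\kappa_0:=1$. For $j_2$,
we use \eqref{eq:terminal} and the strong convergence on $\Omega_{T_0}$. In all
cases,
\[
 \liminf_{k\to\infty}\int_{\Omega_T}\kappa z_{v_k}^2
 =\int_{\Omega_T}\kappa z_h^2
 +\liminf_{k\to\infty}\int_{\Omega_T}\kappa(z_{v_k}-z_h)^2
 \ge F''(\bar u)h^2+\kappa_0\vartheta.
\]
Now \eqref{eq:taylor} yields
\[
 0\ge\ell+F''(\bar u)h^2+\kappa_0\vartheta\ge\Gv(h)+F''(\bar u)h^2.
\]
By (i), $h=0$. Then $z_h=0$ and $\ell=\vartheta=0$, which contradicts
\eqref{eq:normal}.
\end{proof}

The next example shows that the assumptions can be met, and that the conditions
separate minimizers from other stationary points.

\begin{example}
Let $\Omega$ be the unit ball, $A=-\Delta$, $a=0$, $y_0=0$ and
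$0<\mu<(T^3/3)^{1/2}$. Put $w:=(T-t)(1-|x|^2)$, and let $\bar u$ minimize
$G-\dual w\cdot$. For $\kappa\in L^\infty(\Omega_T)$, the integrand
\[
 L(\cdot,y):=(\partial_tw+\Delta w)\,y+\tfrac12\kappa(y-\bar y)^2
\]
gives $\bar\varphi=-w$, so $\bar u$ is stationary. Note that $z_h\ne0$ for
$h\in\KK\setminus\{0\}$, since $(\partial_t-\Delta)z_h=h$ in the sense of
distributions.

For $j_3$, we have $n=(T^3/3)^{1/2}(1-|x|^2)$, so Assumption~\ref{asm:j3} holds.
Take $\kappa\equiv-\lambda$ with a constant $\lambda>0$. The number
$\lambda^*:=\inf\{\Gv(h)\mid h\in\KK,\ \norm{z_h}_2=1\}$ is finite, and it is
positive by \eqref{eq:chain}. For $\lambda<\lambda^*$, $J$ grows quadratically
in $L^1(\Omega;L^2(0,T))$, although $F''(\bar u)$ is negative in every nonzero
direction. For $\lambda>\lambda^*$, $\bar u$ is not a local minimizer.

For $j_2$, we have $\bar u\ne0$, because
$\norm w_{L^2(0,T;C(\bar\Omega))}>\mu$. By \eqref{eq:first},
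$\bar u(t)=\beta\chi_{\{|x|<R(t)\}}$, where $(T-t)(1-R^2)=cR^d$ for some $c>0$.
The radius $R$ is continuous on $[0,T)$ with values in $(0,1)$. Hence
Assumption~\ref{asm:main} holds with $K$ locally bounded on $[0,T)$. Take
$\kappa=-\lambda$ for $t<T/2$ and $\kappa=1$ for $t>T/2$. For small $\lambda>0$,
statement (i) holds, because
$\norm{z_h}^2_{L^2(\Omega_{T/2})}\le C\Gv(h)$. For large $\lambda$, the
necessary condition fails at any fixed $h\in\KK\setminus\{0\}$ supported in
$\{t<T/2\}$.
\end{example}

We close by comparing Theorem~\ref{thm:main} with the necessary conditions in
\cite[Theorem~4.3]{CHW} and \cite[Theorem~4.8]{BW}. For $j_1$ and $j_2$, we have
$\Gv\le G''<\infty$ on $C_{\bar u}$, whereas $\Gv$ is finite only on singular
measures. Hence $C_{\bar u}=\{0\}$ under Assumption~\ref{asm:j2}, and the earlier
conditions hold trivially. For $j_3$, they correspond to the directions
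\eqref{eq:h3} with $\xi=0$ and $v\in L^2(\Omega_T)$. Thus they do not see
displacements of the boundary of the support of $\bar u$.

For $\nu=0$, we make no claim about degenerate switching sets or about bounds
other than $\alpha<0<\beta$. In the case $j=j_2$, $\bar u=0$, the necessary
condition of Theorem~\ref{thm:pos} applies. If, in addition,
$\norm w_{L^2(0,T;C(\bar\Omega))}<\mu$, then $D\ge c\,j_2$ for some $c>0$, and
\eqref{eq:taylor} and Lemma~\ref{lem:state} even give linear growth in $j_2$.
A characterization of growth in the borderline case
$\norm w_{L^2(0,T;C(\bar\Omega))}=\mu$ remains open.

\begin{thebibliography}{99}
\bibitem{ABD} G.~Alberti, G.~Bouchitt\'e, G.~Dal Maso, The calibration method
for the Mumford--Shah functional and free-discontinuity problems,
\emph{Calc. Var. Partial Differential Equations} 16 (2003), 299--333.

\bibitem{Aronson} D.~G.~Aronson, Non-negative solutions of linear parabolic
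equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{BW} N.~Borchard, G.~Wachsmuth, Second-order conditions for
spatio-temporally sparse optimal control via second subderivatives,
\emph{J. Nonsmooth Anal. Optim.} 5 (2024), 12604.

\bibitem{Casas} E.~Casas, Second order analysis for bang-bang control problems
of PDEs, \emph{SIAM J. Control Optim.} 50 (2012), 2355--2372.

\bibitem{CHW} E.~Casas, R.~Herzog, G.~Wachsmuth, Analysis of spatio-temporally
sparse optimal control problems of semilinear parabolic equations,
\emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 263--295.

\bibitem{CJ} E.~Casas, N.~Jork, Second-order conditions for infinite-horizon
semilinear parabolic control problems without Tikhonov regularization,
arXiv:2603.18745, 2026.

\bibitem{CM} E.~Casas, M.~Mateos, Critical cones for sufficient second order
conditions in PDE constrained optimization, \emph{SIAM J. Optim.} 30 (2020),
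585--603.

\bibitem{CWW} E.~Casas, D.~Wachsmuth, G.~Wachsmuth, Sufficient second-order
conditions for bang-bang control problems, \emph{SIAM J. Control Optim.} 55
(2017), 3066--3090.

\bibitem{CW18} C.~Christof, G.~Wachsmuth, No-gap second-order conditions via a
directional curvature functional, \emph{SIAM J. Optim.} 28 (2018), 2097--2130.

\bibitem{CW20} C.~Christof, G.~Wachsmuth, Differential sensitivity analysis of
variational inequalities with locally Lipschitz continuous solution operators,
\emph{Appl. Math. Optim.} 81 (2020), 23--62.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov, N.~N.~Ural'tseva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}, American
Mathematical Society, 1968.

\bibitem{WW} D.~Wachsmuth, G.~Wachsmuth, Second-order conditions for
non-uniformly convex integrands: quadratic growth in $L^1$,
\emph{J. Nonsmooth Anal. Optim.} 3 (2022).

\bibitem{W} G.~Wachsmuth, Second-order conditions for bang-bang control of
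elliptic equations in arbitrary dimensions, preprint.
\end{thebibliography}

\end{document}
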